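# THE PRICE OF A TRACTABLE FLOW AUDIT: CERTIFYING A DECLARED MEAN FIELD IN POLYNOMIAL TIME COSTS A FACTOR π/2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of a mean-field equilibrium claim must check that the supplied policy generates the declared population flow. The MF-CAPA auditor attains the optimal characteristic time by enumerating a finite model class, and allows a sound bounder to replace the enumeration. We ask how many extra trajectories are unavoidable when the auditor must run in polynomial time and be correct on all finite games. For correct declarations, at small tolerance and high confidence, we determine this price, assuming NP ⊄ BPP. It is 1 in the maximum-coordinate metric and exactly π/2 in total variation and in Wasserstein distance on a line. For Wasserstein distance on a general metric space with $S$ states, no constant suffices, but $O(\log S)$ does. The proof first shows that the characteristic time is determined by the largest variance that the transitions contribute to a test function. The error terms do not depend on the horizon, the size of the game, or any reach probability. It then shows that auditing quickly and approximating this variance are the same computational problem.

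Keywords: mean-field games, equilibrium auditing, sequential testing, computational–statistical gaps, Grothendieck's inequality

## 1 INTRODUCTION

A mean-field game solver outputs a policy $\pi$ and a population flow $L$. MF-CAPA (1) treats the pair as a claim to be tested from trajectories. One axis of the claim says that executing $\pi$ reproduces $L$, up to a tolerance in a declared metric. At risk $\delta$, an audit needs about $T^*\log(1/\delta)$ trajectories, where $T^*$ is a claim-conditioned characteristic time.

The procedure that attains $T^*$ lists every model. For large classes, (1, Proposition 4.5) substitutes any sound enclosure of the flow residual and proves that the verdict stays correct. A loose enclosure delays the verdict, however, and this cost is not quantified. We ask: *how many trajectories does a tractable flow audit have to waste?*

A one-stage game shows why some waste is unavoidable. Let the actions be the edges of a graph. The policy picks a uniform edge, and the environment moves the agent to a uniform endpoint. The auditor knows the policy and can remove the noise of the edge choice. When it checks the mass of a vertex set $U$, the remaining noise comes only from edges that cross $U$. The characteristic time in total variation is therefore proportional, at small tolerance, to the maximum cut. An auditor that stops at the right moment has solved Max-Cut.

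**Contributions.**

1. We give two-sided, dimension-free bounds on the flow characteristic time over all finite games.
2. We turn any approximation algorithm for one variance into an anytime-valid auditor with the same factor, and prove the converse.
3. We determine the best factor for each of the three flow metrics used in (1), and show that it is unbounded for general Wasserstein metrics.

## 2 RELATED WORK AND BOUNDARY

**Sequential testing.** The contract and the mixture confidence sequence follow (1), and we use the change-of-measure inequality of (11). Ariu et al. (3) test the value of a fixed policy. Sethi et al. (20) give asymptotically optimal tests for Markov data, with tractable statistics for convex nulls and a Pinsker-type relaxation. Al-Marjani et al. (2) ask about efficient instance optimality in policy identification, a different task. Computational lower bounds in testing usually separate rates under average-case assumptions (4). We know of no earlier fixed-confidence problem whose computational price has been identified as an exact constant above one.

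**Variance bounds.** For one test function, our variance is that of the doubly robust estimator (9). Variance-sensitive transport inequalities for single transition rows appear in (21). Ours concerns whole trajectories, has no horizon factor, and comes with a matching Markov alternative. For a single distribution, the relevant quantity is the balance coefficient of (18).

**Quadratic maximization.** The constants π/2 and $\alpha_{\rm GW}\approx0.87856$ come from approximation algorithms (8; 16) and their hardness theory (5; 12; 14; 17), which we use as black boxes. Semidefinite relaxations are an established tool for near-optimal inference (10). Our logarithmic bound uses the Gaussian rounding idea of (15). Our Wasserstein gadget is a discrete version of gradient averaging from Lipschitz-free spaces (7).

## 3 THE FLOW AUDIT CONTRACT

A game has $S\ge2$ states, $A$ actions and horizon $H\ge1$. Its initial law and population-dependent transition kernels are unknown. The claim consists of a Markov policy $\pi$ and state laws $L_0,\dots,L_H$. We audit the flow axis alone, so rewards play no role.

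**Observation interface.** The auditor observes independent rollouts $s_0,a_0,\dots,s_H$ of $\pi$. The implemented mean field is deterministic, so the rollout law $P_\theta$ is determined by a *table* $\theta$. The table has one row for the initial law and one row for each $(h,s,a)$, giving the next-state law at the implemented flow. It has $m=S(1+HSA)$ entries, and every table arises from some game.

Let $\Gamma_t^\theta$ be the law of $s_t$, and let $w_i(\theta)$ be the probability that a rollout uses row $i$. Then
$$\mathrm{KL}(P_\theta\|P_{\theta'})=\sum_i w_i(\theta)\,\mathrm{KL}(\theta_i\|\theta_i').$$
Also allowing deviations against $L$ changes none of our prices (Appendix A.7).

The metric is $d(\mu,\mu')=\max_{f\in\mathcal F}(\mu f-\mu' f)$, for one of the following families of functions $[S]\to[0,1]$:

- *Maximum coordinate:* indicators of single states and of their complements.
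- *Total variation:* all functions.
- *Wasserstein-1:* the 1-Lipschitz functions for a supplied ground metric of diameter one.

Each family is closed under $f\mapsto1-f$. The residual is $C(\theta)=\max_t d(L_t,\Gamma^\theta_t)$.

Given a tolerance $\epsilon_2\ge0$ and a margin $\gamma>0$, put $\epsilon=\epsilon_2+\gamma$ and assume $\epsilon<1/8$. A table is *safe* if $C\le\epsilon_2$, *unsafe* if $C\ge\epsilon$, and *consistent* if $C=0$. Its slack $\Delta\ge\gamma$ is $\epsilon-C$ if it is safe and $C-\epsilon_2$ if it is unsafe. For safe $\theta$, the characteristic time is given by
$$1/T^*(\theta)=\inf\{\mathrm{KL}(P_\theta\|P_{\theta'}):\ \theta'\text{ unsafe}\}.$$

An auditor is *$\delta$-correct* if it refutes each safe table, and certifies each unsafe table, with probability at most $\delta$. Let $\tau$ be the number of rollouts before a decisive verdict, and write $\ell=\log(1/\delta)$.

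**Definition 3.1 (Price).** A $\delta$-correct auditor, possibly randomized, is *efficient* if its $N$th step takes time polynomial in $N$ and the binary length of its input. It is *$\kappa$-competitive* if there are a constant $K$ and a polynomial $p$ such that, for all inputs and all consistent $\theta$,
$$\mathbb E_\theta\tau\le\Big(\kappa\,T^*(\theta)+\frac K\epsilon\Big)\ell+p(m/\gamma).\tag{1}$$
The *price* of a class of claims is the infimum of the $\kappa$ attained by efficient auditors.

We will see that $T^*\ge1/(8\epsilon)$, and that $T^*$ has order $\epsilon^{-2}$ as $\epsilon\to0$ whenever the environment contributes noise. Thus (1) gives a constant-factor guarantee at every tolerance, and the factor $\kappa$ at small tolerance. When $\epsilon_2=0$, every safe table is consistent.

## 4 TRACTABLE AUDITABILITY

### 4.1 The characteristic time is a variance

Fix a table, a time $t$ and a test function $f$. Define, at all states,
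$$V_t=f,\qquad Q_h(s,a)=\theta_{h,s,a}V_{h+1},\qquad V_h(s)=\sum_a\pi_h(a|s)Q_h(s,a).$$
Put
$$\xi_0=V_0(s_0)-\Gamma_t^\theta f,\qquad \xi_h=V_h(s_h)-Q_{h-1}(s_{h-1},a_{h-1}),\qquad \zeta_h=Q_h(s_h,a_h)-V_h(s_h).$$
On every path,
$$f(s_t)=\Gamma^\theta_tf+\sum_{h\le t}\xi_h+\sum_{h<t}\zeta_h.\tag{2}$$
The $\xi_h$ are the environment's noise, and the $\zeta_h$ are the policy's. Define the *transition variance* by
$$\sigma_t^2(f)=\sum_{h\le t}\mathbb E_\theta\xi_h^2,\qquad v(\theta)=\max_t\max_{f\in\mathcal F}\sigma_t^2(f)\le\tfrac14.$$
Each $\sigma_t^2$ is a positive semidefinite quadratic form in $f$. It is unchanged by adding constants to $f$, and its matrix is computable by dynamic programming.

**Theorem 4.1 (Dimension-free characteristic time).** *For every safe table and every $R\ge1$,*
$$\max\Big\{\Big(1-\frac3R\Big)\frac{2v}{\epsilon^2}-\frac{16R^2}{\epsilon},\ \frac1{8\epsilon}\Big\}\ \le\ T^*\ \le\ (1+R^{-2})\frac{2v}{\Delta^2}+\frac{10R}{\Delta}.$$

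Appendix A.2 gives the proof. The accumulated environment noise can be as large as order $H$, so we stop it at level $R$. The stopped process supplies both a test statistic and a nearly least favorable alternative. For consistent tables $\Delta=\epsilon$, so $T^*\sim2v/\epsilon^2$ uniformly over all games as $\epsilon/v\to0$.

### 4.2 An anytime-valid auditor from a variance bounder

A *$\kappa$-bounder* takes a rational table $\phi$ and an integer $N$. In time polynomial in $N$ and the input length, it returns $B$ with
$$v(\phi)\le B\le\kappa v(\phi)+1/N.$$
After $N$ rollouts, let $n_i$ count the uses of row $i$. Let $\hat\theta$ be the empirical table, with unused rows set to uniform.

**Algorithm 1** (parameter $R\ge2$). For $N=1,2,\dots$:

1. Draw a rollout, and obtain $B_N$ by applying the bounder to $(\hat\theta,N)$.
2. Compute
$$e_N=\sum_i\Big|\frac{n_i}N-w_i(\hat\theta)\Big|,\qquad r_N=\frac{\ell+m\log(N+1)}N+e_N\log N,$$
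$$\rho_N=\sqrt{2(1+R^{-2})B_Nr_N}+10Rr_N+\frac{H+1}N.$$
3. Certify if $C(\hat\theta)+\rho_N<\epsilon$. Otherwise, refute if $C(\hat\theta)-\rho_N>\epsilon_2$.

**Theorem 4.2 (Validity and rate).** *Given a $\kappa$-bounder with $\kappa\le\mathrm{poly}(m)$, Algorithm 1 is $\delta$-correct and efficient. For fixed $R$, on every safe or unsafe table,*
$$\mathbb E_\theta\tau\le\Big(1-\frac1R\Big)^{-2}\Big[(1+R^{-2})\frac{2\kappa v}{\Delta^2}+\frac{20R}\Delta\Big]\ell+\mathrm{poly}(m/\gamma).$$

Appendix A.3 gives the proof. By Theorem 4.1, a bounder with constant $\kappa$ therefore yields price at most $\kappa$. On all safe tables, consistent or not, the leading term is $O(\kappa)(\epsilon/\Delta)^2T^*\ell$ when $R=6$.

### 4.3 Every fast auditor approximates the variance

**Theorem 4.3 (Converse).** *Suppose an efficient auditor is $\kappa$-competitive, even with $K$ replaced by a polynomial in $m$. Fix $\eta>0$. Given a rational policy and table whose consistent claim lies in the auditor's class, and $\beta\in(0,1)$, a randomized algorithm returns $\hat v$ such that*
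$$(1-\eta)v-\beta\le\hat v\le(1+\eta)\kappa v+\beta$$
*with probability at least $2/3$. Its running time is polynomial in $1/\beta$ and the input length.*

Appendix A.4 gives the proof. The algorithm simulates the auditor and records when it stops. The theorem thus covers all auditors, whether or not they use confidence sets or bounders.

## 5 PRICES OF FLOW METRICS

The hard instances need only one fair coin in the environment. The policy can encode everything else.

**Proposition 5.1 (Every quadratic form occurs).** *Let $\psi_0,\dots,\psi_{k-1}$ be signed measures of total mass zero on a finite set $\mathcal O$, with $|\psi_j(o)|\le1/|\mathcal O|$. Let $J$ be a multiple of $k$. There are a policy and a population-independent game, on $\mathcal O$ plus three states and with horizon $J+1$, such that*
$$0\le v-\max_{f\in\mathcal F}\frac1k\sum_j(\psi_jf)^2\le\frac1{4J}.$$

**Theorem 5.2 (Prices).** *If NP ⊄ BPP, the prices are as follows.*

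| | Flow metric and claims | Price |
|---|---|---|
| (a) | Maximum coordinate | $1$ |
| (b) | Total variation, deterministic $\pi$ | $1$ |
| (c) | Total variation, $H=1$, $L_0$ a point mass | $1/\alpha_{\rm GW}\approx1.138$ |
| (d) | Total variation | $\pi/2$ |
| (e) | Wasserstein-1 on a line | $\pi/2$ |
| (f) | Wasserstein-1, general ground metric | no constant; $O(\log S)$ is attainable |

*The upper bounds are unconditional. The lower bound in (c) also relies on the preprint (17), or alternatively on the Unique Games Conjecture.*

Appendices A.5 and A.6 give the proofs. Rows (b) and (d) locate the source of the gap in total variation. Knowing a mixed policy lets the auditor cancel part of the sampling noise, and the hard task is to find out how much noise remains.

**Limitations and conclusion.** The exact constants concern correct declarations with $\epsilon\ll v$. At larger tolerances we prove a universal constant factor for (a)–(e), but not its best value. For safe tables near the tolerance boundary, we do not know whether the loss $(\epsilon/\Delta)^2$ is necessary. The additive polynomial is not optimized, so the results describe high-confidence audits. Within this scope, a semidefinite bounder in total variation uses about 57% more rollouts than exhaustive search, and no polynomial-time auditor guarantees less unless NP ⊆ BPP.

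## A PROOFS

### A.1 Stopped transition noise

Fix $\theta$, $t$, $f\in\mathcal F$ and $R\ge1$. Unmarked expectations and flows refer to $\theta$, and primed ones to $\theta'$. The terms $\xi_0,\zeta_0,\xi_1,\dots,\xi_t$ are successive martingale differences under $P_\theta$. They lie in $[-1,1]$ on every path.

Let $X_h=\xi_0+\dots+\xi_h$. Let $\nu$ be the first $h$ with $|X_h|>R$, or $t$ if there is none. Put
$$X=X_\nu,\qquad Y=f(s_t)-V_\nu(s_\nu).$$
Then $|X|\le R+1$ and $|Y|\le1$.

**Lemma A.1.** *We have*
$$\mathbb EX^2\le\sigma_t^2(f)\le\mathbb E(X+Y)^2\le(1+R^{-2})\,\mathbb EX^2,\qquad \mathbb E[Xf(s_t)]=\mathbb EX^2.$$
*For every table $\theta'$, we also have $\mathbb E'(X+Y)=\Gamma'_tf-\Gamma_tf$.*

*Proof.* The variable $Y$ is the sum of all martingale differences after $\xi_\nu$. Orthogonality gives
$$\mathbb EX^2=\mathbb E\sum_{h\le\nu}\xi_h^2,\qquad \mathbb EY^2\ge\mathbb E\sum_{h>\nu}\xi_h^2,\qquad \mathbb E[XY]=0.$$
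This proves the first two inequalities. Since $Y=0$ unless $|X|>R$, we have $\mathbb EY^2\le\mathbb P(|X|>R)\le R^{-2}\mathbb EX^2$, which proves the third.

By (2),
$$f(s_t)=\Gamma_tf+X+Y+\sum_{h<\nu}\zeta_h.$$
The variable $X$ is orthogonal to the other three terms, so $\mathbb E[Xf(s_t)]=\mathbb EX^2$. Finally, the event $\{h<\nu\}$ is determined before $a_h$ is drawn, and $a_h$ follows $\pi$ under every table. The last sum therefore has mean zero under $P_{\theta'}$ as well. □

We will use
$$\log(1+u)\ge u-\frac{u^2}{2(1-|u|)}\qquad(|u|<1).\tag{3}$$

**Lemma A.2 (Transport).** *Let $D=\mathrm{KL}(P_\theta\|P_{\theta'})$, $\bar v=(1+R^{-2})v(\theta)$ and $x=\max_td(\Gamma_t,\Gamma_t')>0$. Then*
$$D\ge\frac{x^2}{2(\bar v+5Rx)},\qquad\text{and hence}\qquad x\le\sqrt{2\bar vD}+10RD.$$

*Proof.* Choose $t,f$ with $\Gamma_t'f-\Gamma_tf=x\le1$, and set $Z=x-X-Y$. Then $|Z|\le4R$ on every path. Lemma A.1 gives $\mathbb E'Z=0$, $\mathbb EZ=x$ and $\mathbb EZ^2\le\bar v+x$.

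For $0<\lambda<1/(4R)$, the variational formula for relative entropy and (3) give
$$D\ge\mathbb E\log(1+\lambda Z)-\log\mathbb E'(1+\lambda Z)\ge\lambda x-\frac{\lambda^2(\bar v+x)}{2(1-4R\lambda)}.$$
At $\lambda=x/(\bar v+5Rx)$, the right side equals $\lambda x/2$. Solving the resulting quadratic inequality for $x$ gives the second claim. □

### A.2 The characteristic time

*Proof of Theorem 4.1.* Every unsafe $\theta'$ has $x\ge\Delta$ in Lemma A.2. This gives the upper bound.

For the bound $1/(8\epsilon)$, choose $f\in\mathcal F$ attaining both 0 and 1. After replacing $f$ by $1-f$ if necessary, $L_Hf\le1/2$. Mix each last-step row, with weight $4\epsilon$, with a point mass where $f=1$. Then
$$\Gamma_H'f-L_Hf\ge-\epsilon+4\epsilon\cdot\tfrac12=\epsilon.$$
The divergence is at most $-\log(1-4\epsilon)\le8\epsilon$.

For the main lower bound, assume $\epsilon\le v/(8R^2)$, since otherwise the bound is negative. Choose $t,f$ attaining $v$. Replace $f$ by $1-f$ if necessary, so that $\Gamma_tf\ge L_tf$. Set
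$$\lambda=\frac{\epsilon}{\mathbb EX^2}\le(1+R^{-2})\frac\epsilon v\le\frac1{4R^2}.$$
The process $W_h=1+\lambda X_{h\wedge\nu}$, with $W_{-1}=1$, is a positive martingale. Let $\tilde P=W_tP_\theta$. By Lemma A.1,
$$\tilde{\mathbb E}f(s_t)=\Gamma_tf+\epsilon.$$

The law $\tilde P$ need not be Markov, so we average out its memory, as in (6). Under $\tilde P$, actions still follow $\pi$. When row $i$ produces $s_h$, for $h\le t$, its law is multiplied by $1+c\,\xi_h$, where
$$c=\frac{\lambda\mathbf 1\{h\le\nu\}}{W_{h-1}}\in[0,\bar\lambda],\qquad\bar\lambda=\frac\lambda{1-\lambda R}\le\frac1{3R^2}.$$
Here $c$ depends only on the past, and $\xi_h$ depends only on the row and its outcome.

Let $c_i$ be the $\tilde P$-mean of $c$ given that row $i$ is used, and define $\theta_i'=\theta_i\cdot(1+c_i\xi_h)$. Leave later rows and never-used rows unchanged. By induction on $h$, the laws $P_{\theta'}$ and $\tilde P$ have the same state marginals. Hence $\theta'$ is unsafe.

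Since $\xi_h$ is centered within each row, (3) gives $\mathrm{KL}(P_\theta\|P_{\theta'})\le\bar\lambda^2v/(2(1-\bar\lambda))$. Therefore
$$T^*\ge\frac{2v}{\epsilon^2}\cdot\frac{(1-\bar\lambda)(1-\lambda R)^2}{(1+R^{-2})^2}\ge\Big(1-\frac3R\Big)\frac{2v}{\epsilon^2}.\qquad□$$

### A.3 Validity and rate

*Proof of Theorem 4.2.* **Validity.** Mix the likelihood ratio against the true table $\theta$ over independent uniform priors on the rows. This gives a nonnegative supermartingale starting at one.

For a row with $n$ observations, the integrated likelihood is the reciprocal of the product of $\binom{n+S-1}{S-1}$ and the multinomial coefficient of its counts. It is therefore at least $(n+1)^{-S}$ times the maximum likelihood. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_in_i\,\mathrm{KL}(\hat\theta_i\|\theta_i)\le\ell+m\log(N+1)\qquad\text{for all }N.\tag{4}$$

Let $\theta^\circ=(1-1/N)\theta+\hat\theta/N$. Convexity and the bound $\theta^\circ\ge\hat\theta/N$ give
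$$\mathrm{KL}(\hat\theta_i\|\theta_i^\circ)\le\min\{\mathrm{KL}(\hat\theta_i\|\theta_i),\log N\}.$$
So (4) implies $\mathrm{KL}(P_{\hat\theta}\|P_{\theta^\circ})\le r_N$. A coupling gives $|C(\theta^\circ)-C(\theta)|\le(H+1)/N$. Applying Lemma A.2 with base table $\hat\theta$ yields $|C(\theta)-C(\hat\theta)|\le\rho_N$. No wrong verdict occurs on the event (4).

**Rate.** Put $a=N^{-1/3}$, and let $n_i(s)$ count outcome $s$ in row $i$. Each rollout uses a row at most once. By Hoeffding's inequality, except with probability $2m\exp(-2N^{1/3})$,
$$|n_i(s)/N-w_i(\theta)\theta_i(s)|\le a\qquad\text{for all }i,s.$$
On this event, $w_i(\theta)\|\hat\theta_i-\theta_i\|_1\le2Sa$ for every row. Coupling the rollouts shows that $P_{\hat\theta}$ and $P_\theta$ are within $ma$ in total variation. Consequently
$$|C(\hat\theta)-C(\theta)|\le ma,\qquad e_N\le2m^2a.$$

To compare variances, apply (2) to both tables with the same $t,f$:
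$$X_t=\text{constant}+\sum_h\hat\xi_h+\sum_h(\hat\zeta_h-\zeta_h).$$
The terms on the right are orthogonal under $P_{\hat\theta}$, and $|X_t|\le H+1$ on every path. Hence
$$\hat\sigma_t^2(f)\le\mathbb E_{\hat\theta}X_t^2\le\sigma_t^2(f)+(H+1)^2ma,$$
and so $B_N\le\kappa v+\kappa m^3a+1/N$. For $N\ge\ell$, these estimates give
$$|C(\hat\theta)-C(\theta)|+\rho_N\le\sqrt{\frac{b_1\ell}N}+\frac{b_2\ell}N+O_R(\kappa m^3N^{-1/7}),$$
where $b_1=2(1+R^{-2})\kappa v$ and $b_2=10R$.

The last term is below $\Delta/R$ once $N\ge\mathrm{poly}(m/\gamma)$. Put $\Delta'=(1-1/R)\Delta$. The first two terms sum to at most $\Delta'$ once
$$N/\ell\ge b_1/\Delta'^2+2b_2/\Delta',$$
and this condition implies $N\ge\ell$. Beyond both thresholds, the algorithm has stopped by time $N$ on the good event. The exceptional probabilities sum to $O(m)$ over $N$, which proves the bound on $\mathbb E\tau$.

**Efficiency.** Flows and occupancies are computed by forward recursion, and $d$ directly or by linear programming. Rounding $\rho_N$ upward by at most $1/N$ affects neither argument. □

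### A.4 From auditors to approximation algorithms

We use the following form of (11, Lemma 1). If $\tau'$ is an integrable stopping time and $E$ is an event determined by then, we have
$$\mathbb E\tau'\cdot\mathrm{KL}(P_\theta\|P_{\theta'})\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.\tag{5}$$

*Proof of Theorem 4.3.* Declare $L=\Gamma^\theta$, which has polynomial bit length, and take $\epsilon_2=0$ and $\gamma=\epsilon$. Fix $R\ge\max\{6,6/\eta\}$. Put
$$\bar N=\lceil R\ell/\epsilon^2\rceil,\qquad u=\frac{\epsilon^2}{2\ell}\,\mathbb E\min(\tau,\bar N).$$
Choose $\epsilon$ to be a sufficiently small inverse polynomial in $m/\beta$. Then choose $\delta$ to be a power of two for which $\ell\ge R$ is a sufficiently large polynomial. Competitiveness and Theorem 4.1 give
$$u\le(1+R^{-2})\kappa v+\beta/2.$$

If $u\ge1/2$, then $u\ge v$. Otherwise, Markov's inequality gives $\mathbb P(\tau>\bar N)\le1/R$. Since $\delta\le1/R$, the auditor then certifies by time $\bar N$ with probability at least $1-2/R$. Under any unsafe table, that event has probability at most $\delta$. By (5),
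$$\mathbb E\min(\tau,\bar N)\ge(1-3/R)\,T^*\ell.$$
Theorem 4.1 now gives $u\ge(1-6/R)v-8R^2\epsilon\ge(1-\eta)v-\beta/2$.

The table is known to the simulator, and each truncated run takes polynomial time. Averaging $O(R^2/\beta^2)$ runs estimates $u$ within $\beta/2$ with the required probability. □

### A.5 Realizing a quadratic form

*Proof of Proposition 5.1.* Add a waiting state and two coin states $\oplus,\ominus$. The agent starts in the waiting state. If it is still there at time $h<J$, the policy chooses *toss* with probability $1/(J-h)$ and otherwise waits. Each toss time therefore has probability $1/J$.

A toss leads to $\oplus$ or $\ominus$ with equal probability. This is the only random transition. Let $\mu$ be uniform on $\mathcal O$. At time $h+1$, the policy draws an action $o\in\mathcal O$ from $\mu+\psi_{h\bmod k}$ in state $\oplus$, and from $\mu-\psi_{h\bmod k}$ in state $\ominus$. That action leads to the absorbing state $o$.

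A toss at time $h\le t-2$ contributes $(\psi_{h\bmod k}f)^2/J$ to $\sigma_t^2(f)$. A toss at time $t-1$ contributes at most $1/(4J)$, and later tosses contribute nothing. At $t=J+1$, the total is exactly $k^{-1}\sum_j(\psi_jf)^2$. □

### A.6 The prices

*Proof of Theorem 5.2.* Each class contains a consistent table with $v>0$. Applying (5) there, with $\delta\to0$ and then $\epsilon\to0$, shows that every price is at least one. For the upper bounds it suffices to construct bounders.

**(a)** Enumerating times and states computes $v$ exactly.

**(b)** For deterministic $\pi$, the $\zeta_h$ vanish almost surely. A convex function on the cube is maximized at a vertex, so
$$v=\max_{t,U}\Gamma_t(U)(1-\Gamma_t(U)).$$
Round the masses to multiples of $1/(2SN)$ and run the subset-sum dynamic program. This finds $v$ within $1/(2N)$, which gives a 1-bounder.

**(c)** Under a consistent table, the empirical initial row is always a point mass. For a table with this property, let $\phi_a$ be the rows leaving the initial state. Then
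$$\sigma_1^2(\mathbf 1_U)=\sum_{s\in U,\ s'\notin U}\ \sum_a\pi(a)\phi_a(s)\phi_a(s').$$
So $v$ is a maximum cut with nonnegative weights. Its semidefinite relaxation has value between $v$ and $v/\alpha_{\rm GW}$ (8). On all other empirical tables, use the bounder from (d), which preserves validity.

Conversely, in the graph game of Section 1, $4v$ is the maximum fraction of edges in a cut, and $v\ge1/8$. Approximating this within any fixed factor better than $\alpha_{\rm GW}$ is NP-hard by (17), and Unique-Games-hard by (12; 14). Theorem 4.3 gives the lower bound.

**(d) and (e), upper bounds.** In total variation, write $f=(1+x)/2$ with $x\in[-1,1]^S$. On a line with points $z_1<\dots<z_S$, write $f(z_{j+1})-f(z_j)=x_j(z_{j+1}-z_j)$ with $x\in[-1,1]^{S-1}$. In both cases, $\sigma_t^2(f)=x^\top Gx$ for a computable $G\succeq0$. Nesterov's theorem (16) states that
$$\max_{\|x\|_\infty\le1}x^\top Gx\ \le\ \max_{\Sigma\succeq0,\ \Sigma_{jj}=1}\langle G,\Sigma\rangle\ \le\ \frac\pi2\max_{\|x\|_\infty\le1}x^\top Gx.$$
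Solve the middle program to additive accuracy $1/N$, round upward, and maximize over $t$. This is a $(\pi/2)$-bounder.

**(d) and (e), lower bounds.** By (5, Theorem 1.3), it is NP-hard to approximate
$$\|F\|_{2\to1}^2=\max_{x\in[-1,1]^n}\sum_j\Big(\sum_iF_{ij}x_i\Big)^2,\qquad F\in\mathbb R^{n\times k},$$
within any constant factor below $\pi/2$. Normalize so that $\max|F_{ij}|=1$. The maximum is then at least one, so entries may be rounded to inverse-polynomial precision.

Take $\mathcal O=[n]\times\{+,-\}$ and $\psi_j(i,\pm)=\pm F_{ij}/(2n)$. In total variation, the differences $f(i,+)-f(i,-)$ range over $[-1,1]^n$. The maximum in Proposition 5.1 is therefore $\|F\|_{2\to1}^2/(4n^2k)$.

On the line, place the states on an equally spaced grid in $[0,1]$, with $(i,+)$ and $(i,-)$ adjacent. The same expression is then divided by $(S-1)^2$.

In both cases the maximum is at least inverse-polynomial. Take $J$ and $1/\beta$ to be sufficiently large polynomials. By Theorem 4.3, a price below $\pi/2$ would imply NP ⊆ BPP.

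**(f), upper bound.** Let $G$ be the matrix of $\sigma_t^2$, and let $\varrho$ be the ground metric. Maximize $\langle G,\Sigma\rangle$ subject to
$$\Sigma\succeq0,\qquad\Sigma_{11}=0,\qquad\Sigma_{ss}+\Sigma_{s's'}-2\Sigma_{ss'}\le\varrho(s,s')^2.$$
Every $f\in\mathcal F$, shifted to vanish at state 1, gives a feasible rank-one matrix. Conversely, for feasible $\Sigma$ and $g\sim\mathcal N(0,\Sigma)$,
$$\langle G,\Sigma\rangle=\mathbb E\,g^\top Gg\le v\,\mathbb E\,\mathrm{Lip}(g)^2.$$
The Lipschitz constant is the largest absolute value of $\binom S2$ centered Gaussians of variance at most one. Each such Gaussian $Z$ has $\mathbb Ee^{Z^2/4}\le\sqrt2$. Jensen's inequality gives
$$\mathbb E\,\mathrm{Lip}(g)^2\le4\log\Big(\sqrt2\tbinom S2\Big)\le8\log S.$$
This is an $(8\log S)$-bounder. Theorems 4.1 and 4.2 give the factor $O(\log S)$.

**(f), lower bound.** A projection game is a bipartite graph with maps $p_{xy}:[q]\to[q]$ on its edges. Its value $\mathrm{val}$ is the largest fraction of edges with $p_{xy}(b_x)=b_y$, over all labelings. For every $s>0$ there is a constant $q$ for which distinguishing value 1 from value at most $s$ is NP-hard (19; see 13, Theorem 1.2).

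Let $n=2q^2$. Give each left vertex $x$ its own copy of the grid $\{1,\dots,n+1\}^q$, with distance $\|z-z'\|_\infty/n$. Let $\mathcal O$ be the union of these grids. All other pairs of states, including those involving the three extra states, are at distance one. For $z$ uniform on $\{1,\dots,n\}^q$, define
$$g_{x,b}(f)=n\,\mathbb E[f(x,z+e_b)-f(x,z)].$$

We claim that $\|g_x(f)\|_1\le4$ for all $f\in\mathcal F$. For $I\subseteq[q]$, the quantity $n\,\mathbb E[f(x,z+\mathbf 1_I)-f(x,z)]$ lies in $[-1,1]$. Telescope it over the coordinates in $I$. The term for coordinate $b$ averages the same $[-1,1]$-valued function as $g_{x,b}$, under a shifted law within total variation $q/n$ of the law of $z$. Hence
$$\Big|\sum_{b\in I}g_{x,b}\Big|\le1+2q^2/n=2.$$
Applying this to the positive and the negative coordinates proves the claim.

Now define, with $(x,y)$ a uniform edge,
$$\psi_{y,b'}f=\mathbb E_{x|y}\sum_{b:\,p_{xy}(b)=b'}g_{x,b}(f),\qquad\Phi(f)=\mathbb E_y\sum_{b'}(\psi_{y,b'}f)^2.$$
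If a labeling satisfies all edges, take $f(x,z)=(z_{b_x}-1)/n$, and $f=0$ on the extra states. This function lies in $\mathcal F$ and has $g_x=e_{b_x}$, so $\Phi(f)=1$.

In general, $\Phi$ is convex in the vectors $g_x$. Its maximum over the product of $\ell_1$-balls of radius 4 is attained at some $g_x=\pm4e_{b_x}$. Therefore
$$\Phi(f)\le16\max_{(b_x)}\mathbb E_y\sum_{b'}\mathbb P_{x|y}(p_{xy}(b_x)=b')^2\le16\max_{(b_x)}\mathbb E_y\max_{b'}\mathbb P_{x|y}(p_{xy}(b_x)=b')=16\,\mathrm{val}.$$

Each $\psi_{y,b'}$ is a signed measure of mass zero. List it once for each edge at $y$, and scale all of them by one inverse-polynomial factor to meet the hypothesis of Proposition 5.1. For fixed $q$, the construction has polynomial size. It separates the two cases by a factor arbitrarily close to $1/(16s)$ in $v$. Since $s$ is arbitrary, Theorem 4.3 excludes every constant price. □

### A.7 Deviation experiments

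Suppose the auditor may also run any representative-agent policy against the frozen flow $L$. Let kernels depend on the population continuously but otherwise arbitrarily. Extra experiments can only decrease the characteristic time, so the upper bound in Theorem 4.1 persists. Algorithm 1 is unaffected.

For the lower bound at a consistent table $\theta$, take an alternative $\theta'$ from Appendix A.2, built for a threshold slightly above $\epsilon$. Perturb its rows slightly so that it stays unsafe and $\Gamma_h'\ne L_h$ for every $h$. Choose a game with the initial law of $\theta'$ whose kernels equal $\theta'$ at $\Gamma'_h$ and equal $\theta$ at $L_h$. Continuous interpolation provides one.

Under any deviation against $L$, this game differs from the truth only in its initial law. Such an episode carries no more relative entropy than a rollout. Let the perturbation and the excess threshold tend to zero. The lower bounds in Theorem 4.1, and the stopping-time bounds drawn from them through (5), then hold for the enlarged interface. Hence so does Theorem 5.2. □
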